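# The Price of Exact Calibration When Forecasting Replications from Meta-Analyses

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-analysis can be turned into a prediction interval for a planned replication by correcting for publication bias and conditioning on the site's moderators. The available coverage guarantee is asymptotic and is nominal under normal effects. We ask whether coverage can equal the nominal level for every effect distribution, and what this costs in accuracy. Let $k$ be the number of studies, $s^2$ the sampling variance of the replication, and $d$ the amount by which the smallest study variance exceeds $s^2$. We construct a randomized interval with exactly nominal coverage for every $k$, at any moderator level, under a known selection ratio. When $d>0$, its endpoints have truncated mean squared error $(\pi^2+o(1))\,d/\log k$. No exact interval does better at any effect distribution with heavier than normal tails. None gains more than a factor of two at any other distribution, including the normal. If a coverage error of $k^{-\gamma}$ is tolerated, there is a sharp threshold at $\gamma^*=s^2/(2d)$. Below it the endpoints can converge polynomially. Above it the optimal error has order $1/\log k$, and we characterize its constant.

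## Highlights

**What is already known**

- Intervals built from calibrated estimates can account for moderators and publication bias, with asymptotically nominal coverage under normal effects.
- Conformal methods give coverage that is at least nominal for a latent effect, on average over moderator levels.

**What is new**

- Exactly nominal coverage at a given site is compatible with convergence to the ideal interval, whatever the effect distribution.
- When the replication is more precise than every study, exactness forces a logarithmic rate, and we find its constant.
- We identify how much coverage error must be tolerated to escape this rate.

**Potential impact for readers outside the field**

- When a prediction target is measured more precisely than the training data, "exactly 95%" can require exponentially more data than "at least 95%" for the same accuracy.

## 1 Introduction

Li et al. [1] proposed forecasting the estimate at each site of a replication project from a published meta-analysis. They extend the calibrated estimates of Wang and Lee [2] to the site's moderator level, weight by the inverse probability of publication [3], and add the site's sampling noise. The resulting interval is asymptotically nominal when effects are normal and heterogeneity is estimated consistently. In their simulations and applications, no model was best on both accuracy and calibration.

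This raises two questions. Can any forecast in their model be calibrated for all effect distributions? If so, must it lose accuracy? We answer both. The answers depend on a feature of replication planning: the investigator chooses the precision of the target, and may choose it to exceed that of every published study.

### 1.1 Prediction Intervals in Meta-Analysis

Standard intervals and their recent refinements assume normal effects [4, 5]. For exchangeable observations, order statistics give exact distribution-free coverage [6, 7], but a precise replication is not exchangeable with imprecise studies.

Kaul and Gordon [8] and Zheng et al. [9] obtain conformal sets for latent effects. Their guarantees are inequalities, averaged over the covariates. Xie [10] obtains asymptotically nominal empirical Bayes intervals and proves logarithmic minimax rates for their endpoints. To our knowledge, no earlier interval for a more precise target is both exact and consistent, and no lower bound for exact intervals is known.

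### 1.2 Deconvolution and the Cost of Unbiasedness

Logarithmic minimax rates are familiar in Gaussian deconvolution [11]. They become polynomial when the target density is itself smoothed by Gaussian noise [12], as the density of a replication estimate is. Carroll et al. [13] study prediction when training and future observations have different error distributions.

Our lower bounds are of a different kind. They hold at each fixed effect distribution, even when the quantiles can be estimated at a polynomial rate, and they arise from the calibration requirement. The nearest analogue we know is the variance cost of bias reduction found by Doss and Sethuraman [14].

### 1.3 Contributions and Preview of Findings

We make three contributions. First, we give a finite-sample limit on the accuracy of every exact interval. Second, we show that accurate calibration forces the characteristic function of each limiting endpoint error to vanish on a band of frequencies. Third, we construct intervals that attain the resulting bound, including its constant, with moderators, unequal variances and publication bias all present.

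Several ingredients are borrowed. The constant $\pi^2$ comes from an extremal problem solved by Bohman [15]. The construction uses deconvoluting kernels [16], randomized ranks [7], and linear constraints that cancel regression coefficients, as in Lei and Bickel [17]. Its running account of coverage errors resembles that of Gibbs and Candès [18].

### 1.4 Organization of the Paper

Section 2 gives a motivating example. Section 3 states the model, the lower bounds and the construction. Section 4 discusses the findings, and the Appendix contains the proofs.

## 2 Motivating Example: A Replication Larger Than Its Predecessors

Suppose there are no moderators and no selection. The estimates $X_1,\dots,X_k$ have sampling variance $\sigma^2$, and the replication estimate $Y$ has sampling variance $s^2$. If $s\ge\sigma$, we can add noise to the studies until they are exchangeable with $Y$ and then use order statistics.

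If $d=\sigma^2-s^2>0$, draw a standard normal $N$. Then $Y+\sqrt d\,N$ is exchangeable with the studies, so

$$[X_{(i)}-\sqrt d\,N,\ X_{(j)}-\sqrt d\,N]$$

covers $Y$ with probability exactly $(j-i)/(k+1)$. However, its position fluctuates with variance at least $d$, however large $k$ is. We will show that this random displacement can be reduced, but only logarithmically.

## 3 Methods

### 3.1 Notation and Assumptions

Let $\phi_v$ be the centered normal density with variance $v$, and let $\phi_0$ be the unit mass at zero. Let $\mathcal G$ be the class of absolutely continuous distributions with finite variance. We use the model of [1], with the intercept absorbed into the effect distribution.

**(A1) Meta-regression.** Conducted studies are independent copies of $(X,Z,\sigma)$, where $X=Z\beta+u+\sigma e$. Here $(Z,\sigma)\sim Q$, $u\sim G\in\mathcal G$ and $e\sim N(0,1)$ are independent. The moderators $Z$ are either absent, or bounded with a nonsingular covariance matrix. The support of $\sigma$ is bounded, and its smallest point is $\sigma_*>0$.

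**(A2) Selection.** A study is published with probability proportional to $1/w$. The weight $w$ is $1$ for an affirmative study (positive and significant) and is a known $\eta\ge1$ otherwise. We observe $k$ independent published studies.

**(A3) Replication.** At a fixed moderator level $z$, the target is $Y=z\beta+u'+se'$. The variables $u'\sim G$ and $e'\sim N(0,1)$ are independent of each other and of the data, and $s\ge0$ is known. When $s=0$, the target is the site's true effect.

The unknowns are $G$ and $\beta$. We regard $Q$ as known, which strengthens the lower bounds. The exact intervals below use $Q$ only for tuning, and their coverage does not depend on that tuning. Throughout, $0<\alpha\le1/2$ and

$$d=\sigma_*^2-s^2 .$$

### 3.2 Evaluation Metrics

A *forecast* is a pair $-\infty\le L\le U\le\infty$ computed from the studies, possibly with randomization. Its calibration error is

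$$\epsilon_k=\sup_{G\in\mathcal G,\ \beta}\bigl|\Pr(L\le Y\le U)-(1-\alpha)\bigr| .$$

The forecast is *exact* if $\epsilon_k=0$. A sequence of forecasts is *$\gamma$-calibrated* if $\epsilon_k\le k^{-\gamma+o(1)}$. It is *$\infty$-calibrated* if this holds for every finite $\gamma$.

Let $q_L$ and $q_U$ be the $\alpha/2$ and $1-\alpha/2$ quantiles of $Y$. In statements about accuracy, we assume that $Y$ has a continuous positive density near these two points. This is automatic when $s>0$. We measure accuracy by

$$\mathrm{MSE}_k=\tfrac12\,\mathrm E\bigl[\min\{(L-q_L)^2,1\}+\min\{(U-q_U)^2,1\}\bigr].$$

Because of the truncation, the lower bounds also apply to forecasts that are occasionally infinite.

Call $G$ *heavy-tailed* if, for every $b>0$, its density is at least a positive multiple of $\phi_b$. Examples are the logistic, Laplace and finite-variance Student distributions, and any mixture with one of these as a component. Such distributions are therefore dense in $\mathcal G$ in total variation.

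### 3.3 Lower Bounds

The first result applies at every effect distribution.

**Proposition 1** (Exact forecasts). *Assume (A1)–(A3) and $d>0$. Consider an exact forecast, and fix any $G$ and $\beta$.*

*(i) The function $K(y)=\Pr(L\le y\le U)$ equals $\psi*\phi_d$ almost everywhere, for some $\psi$ with $|\psi-(1-\alpha)|\le\eta k$.*

*(ii) Suppose $2h<q_U-q_L$ and, with probability at least $3/4$, both endpoints lie within $h$ of their targets. Then*

$$h\ge\frac1{4e}\sqrt{\frac{2d}{\log(2\eta k+1)}} .$$

*(iii) Every sequence of exact forecasts satisfies $\liminf_k\,(\log k)\,\mathrm{MSE}_k\ge\pi^2d/2$.*

The proof is in Appendix A.2.

*Remark.* Normal effects are included. Any modification of the interval of [1] that makes it exact over $\mathcal G$ must have endpoint errors of order at least $(\log k)^{-1/2}$, even when the effects are in fact normal.

To state the sharp bound, define for $0<R\le\infty$

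$$\Lambda(R)=\inf\bigl\{\mathrm E\,\xi^2:\ \mathrm E\,e^{it\xi}=0\text{ whenever }1<|t|<R\bigr\}.$$

**Lemma 1.** *The infimum is attained by a centered random variable. We have $\Lambda(R)=0$ for $R\le1$, $\pi^2/4\le\Lambda(R)\le\pi^2$ for $R>1$, and $\Lambda(\infty)=\pi^2$.*

For $d>0$ and $0<\gamma\le\infty$, put

$$\gamma^*=\frac{s^2}{2d},\qquad R=\sqrt{\gamma/\gamma^*},$$

with $R=\infty$ if $s=0$ or $\gamma=\infty$.

**Proposition 2** (Calibration limits accuracy). *Assume (A1)–(A3) and $d>0$. Consider a $\gamma$-calibrated sequence, and fix any $\beta$ and any heavy-tailed $G$. In every subsequential limit law of*

$$\sqrt{(\log k)/d}\ \,(L-q_L,\ U-q_U),$$

*both coordinates have characteristic functions that vanish for $1<|t|<R$. Moreover,*

$$\liminf_k\,(\log k)\,\mathrm{MSE}_k\ge d\,\Lambda(R).$$

The proof is in Appendix A.3.

*Remarks.* (i) Only total coverage is constrained, yet the conclusion holds for each endpoint. (ii) A normal characteristic function has no zeros. Hence, when $\gamma>\gamma^*$, the endpoints cannot be asymptotically normal at the optimal rate.

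### 3.4 A Forecast That Attains the Bounds

The idea is to displace a pilot interval by a small random amount whose characteristic function has compact support. The coverage of the displaced interval then has a bounded unbiased estimator. We accumulate the estimated coverage error and cancel it using a rarely reported rank interval.

The construction has the following tuning parameters, which are chosen in Appendix A.4:

- a threshold $\bar\sigma\ge s$, with $\bar d=\bar\sigma^2-s^2$;
- integers $m,n\ge1$, a frequency $\Omega\ge1$ and a probability $\rho\in(0,1)$;
- a centered random variable $\xi$ with finite variance;
- a right-continuous function $\psi$ with finite total variation $B$, $\psi(-\infty)=0$ and $\psi(\infty)=1$.

Put $r=\lceil4/\alpha\rceil$, and let $p$ range over $\{\alpha/2,\,1-\alpha/2\}$. All auxiliary random draws are independent.

**Removing selection.** Keep each published study with probability $w/\eta$. Among the first $\lfloor k/2\rfloor$ studies, call those kept with $\sigma_i\le\bar\sigma$ *anchors*, and add normal noise to raise their sampling variances to $\bar\sigma^2$. Among the other studies, call those kept *auxiliaries*, and add normal noise to raise their sampling variances to the largest among them.

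**Moving to the site.** In index order, form disjoint blocks $j=0,\dots,2n$. Each block has $r$ anchors $(X_i,Z_i)$, $1\le i\le r$, and an array of auxiliaries $(X_{il},Z_{il})$, $0\le i\le r$, $1\le l\le m$. Within a block, let $a$ be the shortest solution of

$$\sum_l a_l=0,\qquad \sum_l a_lZ_{0l}=0,\qquad \sum_l a_lZ_{il}=z-Z_i\quad(1\le i\le r). \tag{1}$$

Set

$$X_i^*=X_i+\sum_l a_lX_{il},\qquad D=\sum_l a_lX_{0l}.$$

Write $\tilde X_j$ and $D_j$ for the values of $X_1^*$ and $D$ in block $j$.

If there are too few studies, or (1) has no solution in some block, call the design *deficient*. In that case report $(L,U)=(-\infty,\infty)$, $(-\infty,-\infty)$ or $(\infty,\infty)$, with probabilities $1-\alpha$, $\alpha/2$ and $\alpha/2$. In all other cases the endpoints will be finite.

**Reserve bounds.** Draw $V$ uniformly on $[0,1)$ and $N\sim N(0,1)$. Using the order statistics of block $0$, define

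$$T_0(x)=X^*_{(\lfloor(r+1)x+V\rfloor)}-D_0-\sqrt{\bar d}\,N,\qquad \alpha/4\le x\le1-\alpha/4 .$$

**Candidate bounds.** Put $W=\xi/\Omega$ and

$$\hat H(t)=\frac1n\sum_{j=n+1}^{2n}\psi(t-\tilde X_j),\qquad \hat q_p=\inf\{t:\hat H(t)\ge p\}.$$

For $1\le j\le n$, define $T_j(p)=\hat q_p+W-D_j$.

**Accounting for coverage.** Let

$$S_j(p)=\sum_{i=1}^j\{\psi(\hat q_p-\tilde X_i)-p\}.$$

Let $\nu$ be the first $j\ge0$ such that $j=n$ or $\max_p|S_j(p)|+B>\alpha\rho n/4$.

**Reporting.** With probability $\rho$, set

$$T(p)=T_0\Bigl(p-\frac{1-\rho}{\rho n}\,S_\nu(p)\Bigr). \tag{2}$$

Otherwise draw $J$ uniformly from $\{1,\dots,n\}$. Set $T(p)=T_J(p)$ if $J\le\nu$, and $T(p)=T_0(p)$ if $J>\nu$. The same draws are used for both values of $p$. Report $L=T(\alpha/2)$ and $U=T(1-\alpha/2)$.

**Proposition 3** (Attainment). *Assume (A1)–(A3). The tuning parameters can be chosen, without knowledge of $G$ or $\beta$, so that the following accuracy statements hold at every fixed $G$ and $\beta$.*

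*(i) Let $d>0$ and $0<\gamma\le\infty$. The forecasts are $\gamma$-calibrated, and*

$$\mathrm{MSE}_k=\frac{d\,\Lambda(R)+o(1)}{\log k}.$$

*If $R=\infty$, then for every $k$, $G$ and $\beta$,*

$$\Pr(Y<L)=\Pr(Y>U)=\alpha/2 .$$

*(ii) Let $d>0$ and $0<\gamma<\gamma^*$. The forecasts are $\gamma$-calibrated, and $\mathrm{MSE}_k=O(k^{-c})$ for some $c>0$.*

*(iii) Let $Q(\sigma\le s)>0$. The forecasts are exact, and $\mathrm{MSE}_k=O(k^{-c})$ for some $c>0$.*

*In each case, the probability of a deficient design decreases faster than every power of $k$.*

The proof is in Appendix A.4.

*Remarks.* (i) Coverage holds at the prescribed $z$, even if $z$ lies outside the range of the studies. (ii) The constant $d\,\Lambda(R)$ does not depend on $\eta$, on $z$ or on the number of moderators. (iii) If $s>0$, coverage of *at least* $1-\alpha$ is compatible with polynomial accuracy. It suffices to run part (ii) with $\alpha$ reduced by the explicit bound $2\delta$ on the calibration error in Appendix A.4. This moves the target quantiles by $O(\delta)$, and the constants in the proof are uniform over levels near $\alpha$.

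## 4 Discussion

### 4.1 Principal findings

For $d>0$, Propositions 2 and 3 give the optimal accuracy at every heavy-tailed effect distribution.

| Calibration requirement | Optimal $\mathrm{MSE}_k$ |
|---|---|
| Error $k^{-\gamma+o(1)}$, $\gamma<\gamma^*$ | Polynomially small |
| Error $k^{-\gamma^*+o(1)}$, with $s>0$ | $o(1/\log k)$ |
| Error $k^{-\gamma+o(1)}$, $\gamma>\gamma^*$ | $\sim d\,\Lambda(\sqrt{\gamma/\gamma^*})/\log k$ |
| Exact | $\sim\pi^2d/\log k$ |

At every other effect distribution, the optimal constant for exact forecasts lies between $\pi^2d/2$ and $\pi^2d$.

### 4.2 Accuracy and calibration in replication planning

Suppose the replication is $\lambda>1$ times as large as the largest study, so that $s^2=\sigma_*^2/\lambda$. Then

$$\gamma^*=\frac1{2(\lambda-1)} .$$

Ordinary conformal prediction has coverage error $O(1/k)$, which corresponds to $\gamma=1$. That standard is compatible with polynomial accuracy if $\lambda<3/2$. It is incompatible with polynomial accuracy at every heavy-tailed distribution if $\lambda>3/2$. For large replications, a forecaster should therefore tolerate some overcoverage.

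### 4.3 Limitations and future directions

The construction establishes attainability and is not a practical recommendation. It is randomized and discards many studies, and we have not evaluated it by simulation. The sharp constant is also asymptotic: $\pi^2d/\log k$ falls below the displacement variance $d$ of Section 2 only when $k$ exceeds about 19,000. Our loss concerns the location of the endpoints, and we have not determined the optimal excess length.

Two constants remain open. We have not closed the factor of two at light-tailed distributions, and we have no closed form for $\Lambda(R)$ when $1<R<\infty$. Exact coverage also relies on a correct selection ratio and on the transportability in (A3).

## A Appendix

### A.1 Setup and two lemmas

Let $\Pi_G$ be the law of a conducted study, and let $N_G=\int w^{-1}d\Pi_G\in[1/\eta,1]$. A published study has law $dP_G=d\Pi_G/(wN_G)$.

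In the lower bounds, we fix $\beta$ and subtract $z\beta$ from $Y$, $L$, $U$ and the quantiles. Coverage is then $\int K\,d(G*\phi_{s^2})$, where $K(y)=\Pr_G(L\le y\le U)$.

The normal conditional distribution gives the identity

$$\bigl[(\phi_b\,e^{i\omega\,\cdot})*\phi_v\bigr](x)=\phi_{b+v}(x)\exp\Bigl\{\frac{i\omega bx}{b+v}-\frac{\omega^2bv}{2(b+v)}\Bigr\}. \tag{3}$$

The constants $C,c>0$ may change from line to line and do not depend on $k$.

**Proof of Lemma 1.** For $R\le1$, take $\xi=0$. Bohman's density $2\pi(1+\cos x)/(\pi^2-x^2)^2$ has characteristic function

$$\{(1-|t|)\cos\pi t+\pi^{-1}\sin\pi|t|\}\,\mathbb I(|t|\le1)$$

and variance $\pi^2$. Hence $\Lambda\le\pi^2$.

A minimizing sequence is tight, and weak limits preserve the constraint. By Fatou's lemma a minimizer exists. It is centered, because translation preserves the zeros of a characteristic function.

If $R>1$, continuity gives $\mathrm E\cos\xi=0$. We also have $\cos x\ge(\pi^2/4-x^2)/\pi$ for all $x$. For $|x|\le\pi$ this is a tangent bound for the convex function $y\mapsto\cos\sqrt y$, and otherwise the right side is below $-1$. Thus $\mathrm E\xi^2\ge\pi^2/4$.

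For completeness we prove Bohman's lower bound at $R=\infty$. A feasible $\xi$ with finite variance has a density $f$. Its characteristic function and the second derivative of that function vanish at all nonzero integers. Comparing Fourier coefficients shows that, for almost every $x$,

$$2\pi\sum_{j\in\mathbb Z}f(x+2\pi j)=1,\qquad 2\pi\sum_{j\in\mathbb Z}(x+2\pi j)^2f(x+2\pi j)=\mathrm E\xi^2 .$$

For such $x\in(0,\pi)$, it follows that $\mathrm E\xi^2\ge x^2$. Let $x\uparrow\pi$. ∎

**Lemma 2.** *Let $\Omega_k\to\infty$ and $1<R\le\infty$, and let $K_k$ be the function $K$ of the $k$th forecast. Suppose that for every compact $I\subset(1,R)$ there is $b>0$ such that*

$$\Omega_k\sup_{t\in I}\Bigl|\int K_k(y)\phi_b(y)e^{it\Omega_ky}\,dy\Bigr|\to0 .$$

*Then both coordinates of any subsequential limit law of $\Omega_k(L-q_L,U-q_U)$ have characteristic functions vanishing on $1<|t|<R$. Moreover, $\liminf\Omega_k^2\,\mathrm{MSE}_k\ge\Lambda(R)$.*

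*Proof.* Let $(\xi_L,\xi_U)$ be such a limit. Take a smooth $f$ with compact support $I\subset(1,R)$, and define the Schwartz function $\chi(x)=\int f(t)e^{itx}dt$. By Fubini's theorem,

$$\int (K_k\phi_b)\Bigl(q_U+\frac x{\Omega_k}\Bigr)\chi'(x)\,dx=\Omega_k\int itf(t)e^{-it\Omega_kq_U}\int K_k(y)\phi_b(y)e^{it\Omega_ky}\,dy\,dt\ \to\ 0 .$$

Along the subsequence, $L\to q_L<q_U$ in probability. Therefore $K_k(q_U+x/\Omega_k)\to\Pr(\xi_U\ge x)$ for almost every $x$. By dominated convergence, the left side tends to $\phi_b(q_U)\,\mathrm E\chi(\xi_U)$.

Thus $\int f(t)\,\mathrm Ee^{it\xi_U}dt=0$ for every such $f$, so the characteristic function vanishes on $(1,R)$. Conjugation gives the negative frequencies. The same argument at $q_L$ applies to $\xi_L$.

If $\liminf\Omega_k^2\mathrm{MSE}_k$ is finite, take a subsequence attaining it. The scaled errors are tight by Markov's inequality, so we may also assume that they converge in distribution. By Fatou's lemma, the limit inferior is at least $(\mathrm E\xi_L^2+\mathrm E\xi_U^2)/2\ge\Lambda(R)$. ∎

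### A.2 Proof of Proposition 1. Exact forecasts

*Step 1: Differentiating coverage.* For $G'\in\mathcal G$, let $G_t=(1-t)G+tG'$. Then

$$P_{G_t}=(1-\lambda_t)P_G+\lambda_tP_{G'},\qquad\lambda_t=tN_{G'}/N_{G_t}.$$

Let $O_i$ denote the $i$th published study, and put

$$\ell(o)=\sum_{i=1}^k\{\Pr\nolimits_G(L\le Y\le U\mid O_i=o)-(1-\alpha)\},$$

so that $|\ell|\le k$. Coverage under $G_t$ is a polynomial in $t$ and $\lambda_t$, and it is constant in $t$ by exactness. Setting its derivative at $t=0$ equal to zero gives

$$\int (K*\phi_{s^2})\,dG'=1-\alpha-\frac1{N_G}\int\frac \ell w\,d\Pi_{G'} . \tag{4}$$

Define

$$\psi(x)=1-\alpha-\frac1{N_G}\,\mathrm E\Bigl[\frac \ell w\bigl(Z\beta+x+\sqrt{\sigma^2-\sigma_*^2}\,e,\ Z,\ \sigma\bigr)\Bigr],$$

where $(Z,\sigma)\sim Q$ and $e\sim N(0,1)$ are independent. Then $|\psi-(1-\alpha)|\le\eta k$, and the right side of (4) equals $\int(\psi*\phi_{\sigma_*^2})\,dG'$.

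Since $G'$ is arbitrary, $(K-\psi*\phi_d)*\phi_{s^2}=0$ almost everywhere. Gaussian convolution is injective on bounded functions, because its Fourier multiplier is smooth and nowhere zero. This proves (i).

*Step 2: A derivative bound.* Let $M=2\eta k+1$ and $f=(2\psi-1)*\phi_d$. The function $f$ is entire and satisfies $|f(x+iy)|\le Me^{y^2/(2d)}$. On the real axis $|f|\le1$, because $f=2K-1$ almost everywhere.

Put $y_0=\sqrt{2d\log M}$ and $A=\sqrt{(2\log M)/d}$. The three-lines theorem gives

$$|f(x+iy)|\le M^{2|y|/y_0}=e^{A|y|}\qquad(|y|\le y_0).$$

Since $Ay_0=2\log M>1$, we may apply Cauchy's estimate with radius $1/A$. It gives $|f'|\le eA$ on the real axis.

Under the hypothesis of (ii), $K\ge3/4$ on $(q_L+h,q_U-h)$ and $K\le1/4$ on $(q_U+h,\infty)$. Hence $1\le f(q_U-h)-f(q_U+h)\le2heA$, which proves (ii).

*Step 3: The asymptotic bound.* By (i) and (3),

$$\Bigl|\int K(y)\phi_b(y)e^{i\omega y}dy\Bigr|\le(\eta k+1)\exp\Bigl\{-\frac{\omega^2bd}{2(b+d)}\Bigr\}.$$

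Take $\Omega_k^2=(2\log k)/d$ and $\omega=t\Omega_k$. The bound becomes $(\eta k+1)k^{-t^2b/(b+d)}$. On any compact subset of $(1,\infty)$, this is uniformly polynomially small once $b$ is large. Lemma 2 with $R=\infty$ proves (iii). ∎

### A.3 Proof of Proposition 2. Calibration limits accuracy

There is nothing to prove if $R\le1$, so assume $R>1$.

*Step 1: An oscillating alternative.* Fix $b>0$. Choose $c_b>0$ such that the density $g$ of $G$ satisfies $g\ge2c_b\phi_b$. For a frequency $\omega_0$ and a phase $\vartheta$, let

$$\Delta(u)=\phi_b(u)\{\cos(\omega_0u+\vartheta)-e^{-b\omega_0^2/2}\cos\vartheta\}.$$

Then $\int\Delta=0$ and $|\Delta|\le2\phi_b$. Hence $g+c_b\Delta$ is the density of some $G_1\in\mathcal G$.

*Step 2: The studies barely distinguish the two distributions.* Write $\lambda(v)=bv/(b+v)$, which increases with $v$ and is less than $b$. By (3), for $v\ge\sigma_*^2$,

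$$\frac{|c_b\Delta*\phi_v|}{g*\phi_v}\le e^{-\omega_0^2\lambda(v)/2}\le\kappa,\qquad\text{where }\kappa=e^{-\omega_0^2\lambda(\sigma_*^2)/2}.$$

Thus $d\Pi_{G_1}/d\Pi_G$ lies in $[1-\kappa,1+\kappa]$. The ratio $dP_{G_1}/dP_G$ is this function divided by its $P_G$-mean. It is therefore within $4\kappa$ of $1$ when $\kappa\le1/2$. Subadditivity of the squared Hellinger distance gives

$$\mathrm{TV}(P_{G_1}^k,P_G^k)\le4\sqrt k\,\kappa .$$

This bound is trivial when $\kappa>1/2$.

*Step 3: Comparing coverages.* Let $K_1$ be the analogue of $K$ under $G_1$. The two coverages differ by

$$c_b\int K\,(\Delta*\phi_{s^2})+\int(K_1-K)\,d(G_1*\phi_{s^2}).$$

This difference is at most $2\epsilon_k$ in absolute value, and $|K_1-K|\le4\sqrt k\,\kappa$. With $\omega=\omega_0b/(b+s^2)$, identity (3) gives

$$(\Delta*\phi_{s^2})(y)=\phi_{b+s^2}(y)\{e^{-\omega_0^2\lambda(s^2)/2}\cos(\omega y+\vartheta)-e^{-b\omega_0^2/2}\cos\vartheta\}.$$

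Use $e^{-b\omega_0^2/2}\le\kappa$, multiply by $e^{\omega_0^2\lambda(s^2)/2}$, and maximize over $\vartheta$. We obtain

$$\Bigl|\int K(y)\phi_{b+s^2}(y)e^{i\omega y}dy\Bigr|\le C\epsilon_k\exp\Bigl\{\frac{\omega^2s^2(b+s^2)}{2b}\Bigr\}+C\sqrt k\exp\Bigl\{-\frac{\omega^2d\,(b+s^2)}{2(b+\sigma_*^2)}\Bigr\},$$

where $C$ depends only on $c_b$.

*Step 4: The band of frequencies.* Take $\Omega_k^2=(\log k)/d$ and $\omega=t\Omega_k$. The two terms are at most

$$k^{-\gamma+\gamma^*t^2(1+s^2/b)+o(1)}\qquad\text{and}\qquad Ck^{\{1-t^2(b+s^2)/(b+\sigma_*^2)\}/2}.$$

If $\gamma=\infty$, use an arbitrarily large finite $\gamma$ here. On any compact subset of $(1,R)$, both exponents are negative and bounded away from zero once $b$ is large. Lemma 2 completes the proof. ∎

### A.4 Proof of Proposition 3. Attainment

*Notation.* Let $\mathcal D$ record which studies are kept, together with their moderators and variances. A deficient design has exact tail probabilities by definition. In Steps 1–3 we therefore condition on a design that is not deficient.

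Let $F$, $H$ and $H_j$ be the distribution functions of $Y$, $Y-W$ and $Y+D_j-W$, respectively.

*Step 1: Exchangeability.* The probability of keeping a study cancels the factor $1/w$ in $P_G$. Each published study is thus kept with probability $1/(\eta N_G)\ge1/\eta$, and the kept studies are independent draws from $\Pi_G$.

Given $\mathcal D$, after the added noise, the residuals $X-Z\beta$ are independent. They are identically distributed among the anchors, and also among the auxiliaries. By (1), within a block,

$$X_1^*,\ \dots,\ X_r^*,\ \ Y+D+\sqrt{\bar d}\,N$$

are independent with a common continuous distribution. Indeed, each is $z\beta$ plus a draw from $G*\phi_{\bar\sigma^2}$ plus an $a$-weighted sum of its own auxiliary residuals.

For $x\in[\alpha/4,1-\alpha/4]$, the rank $\lfloor(r+1)x+V\rfloor$ lies in $\{1,\dots,r\}$ and has mean $(r+1)x$. Hence

$$\Pr\{Y\le T_0(x)\}=x. \tag{5}$$

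*Step 2: Cancelling the coverage error.* The range of $\psi$ and the interval $[0,1]$ lie in a common interval of length $B$. Each increment of $S_j(p)$ is therefore at most $B$ in absolute value, and the stopping rule gives $|S_\nu(p)|\le\alpha\rho n/4$.

The level in (2) is thus within $\alpha/4$ of $p$. It follows that $T(p)$ is well defined and $L\le U$.

Condition also on the pilot blocks $n+1,\dots,2n$. The event $\{j\le\nu\}$ depends only on blocks $1,\dots,j-1$. It is independent of block $j$, block $0$, $W$ and $Y$. By (5),

$$\Pr\{Y\le T(p)\}-p=\frac{1-\rho}n\Bigl[\sum_{j=1}^n\Pr(j\le\nu)\{H_j(\hat q_p)-p\}-\mathrm ES_\nu(p)\Bigr].$$

The same independence gives

$$\mathrm ES_\nu(p)=\sum_{j=1}^n\Pr(j\le\nu)\{\mathrm E\psi(\hat q_p-\tilde X_j)-p\}.$$

Suppose that

$$\sup_{j,t}\bigl|\mathrm E\psi(t-\tilde X_j)-H_j(t)\bigr|\le\delta. \tag{6}$$

Then each tail probability is within $\delta$ of $\alpha/2$, and $\epsilon_k\le2\delta$. Here we use that $Y$ is continuous and independent of $(L,U)$.

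*Step 3: Choice of $\psi$.* In case (iii), take $\bar\sigma=s$, $\xi=0$, $\Omega=1$ and $\psi=\mathbb I_{[0,\infty)}$. Then $B=1$, and (6) holds with $\delta=0$.

In cases (i) and (ii), let $\xi$ be a centered minimizer for $\Lambda(R)$, with characteristic function $\varphi$. In case (ii) this means $\xi=0$. Define $\psi(x)=\int_{-\infty}^x\psi'$ by

$$\int\psi'(x)e^{i\omega x}dx=\varphi(-\omega/\Omega)\,e^{\bar d\omega^2/2}\,\min\{1,(\Omega+1-|\omega|)_+\}.$$

The right side is Hermitian, Lipschitz and compactly supported, and it equals $1$ at zero. The Cauchy–Schwarz and Plancherel relations give $\|f\|_1\le\|\hat f\|_2+\|\hat f'\|_2$, where $\hat f$ is the Fourier transform of $f$. Hence $\psi$ is admissible, with

$$B\le C\,\Omega^{3/2}e^{\bar d(\Omega+1)^2/2}. \tag{7}$$

By Step 1, $\tilde X_j$ has the law of $Y+D_j+\sqrt{\bar d}\,N$. The difference in (6) is therefore the distribution function of a signed measure with Fourier transform

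$$\varphi(-\omega/\Omega)\,\bigl[\min\{1,(\Omega+1-|\omega|)_+\}-1\bigr]\,\mathrm Ee^{i\omega(Y+D_j)} .$$

This transform vanishes for $|\omega|<\Omega_1$, where $\Omega_1=\Omega\max(1,R)$. Its modulus is at most $e^{-s^2\omega^2/2}$.

If $R=\infty$, we can take $\delta=0$. Otherwise $s>0$, and Fourier inversion bounds the difference by

$$\frac1\pi\int_{\Omega_1}^\infty e^{-s^2\omega^2/2}\,\frac{d\omega}\omega\ \le\ \delta:=\frac{e^{-s^2\Omega_1^2/2}}{\pi s^2\Omega_1^2}. \tag{8}$$

These values of $\delta$ do not depend on $G$, $\beta$ or $\mathcal D$.

*Step 4: Good designs.* In cases (i) and (ii), let $\bar\sigma$ be the $(1/\log k)$-quantile of $\sigma$, so that $\bar d\to d$. In all cases, take

$$n=\Bigl\lfloor\frac k{m\log k}\Bigr\rfloor,\qquad \zeta=\frac B{\sqrt n}+\delta+\frac\Omega{\sqrt m},\qquad\rho=\min(\sqrt\zeta,1/2).$$

Step 6 chooses $m$ so that $m\ge(\log k)^{10}$ for large $k$. For the finitely many $k$ at which the tuning parameters are inadmissible, declare the design deficient.

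We need $O(k/(m\log k))$ anchors and $O(k/\log k)$ auxiliaries. Their expected numbers are at least $ck/\log k$ and $ck$, respectively. By Chernoff's bound, a shortage has probability at most $Ce^{-ck/\log k}$.

Within a block, the vectors $(1,Z_{0l},\dots,Z_{rl})$ are independent, identically distributed and bounded, with a nonsingular second-moment matrix. By Hoeffding's inequality, their Gram matrix has smallest eigenvalue at least $cm$, except with probability $Ce^{-cm}$. In that case (1) has a solution with $\|a\|^2\le C/m$.

Let $\mathcal E$ be the event that there is no shortage and that this bound holds in every block. Then $\Pr(\mathcal E^c)$ decreases faster than every power of $k$. Given a design in $\mathcal E$, we have $\mathrm ED_j=0$ and $\mathrm ED_j^2\le C/m$.

*Step 5: Accuracy.* Condition on a design in $\mathcal E$. The function $H$ is Lipschitz with constant $C\Omega$. If $s>0$, this follows from the normal component of $Y$. If $s=0$, then $R=\infty$ and $W$ has a density bounded by $\Omega/\pi$. Consequently,

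$$\sup_t|H_j(t)-H(t)|\le C\Omega/\sqrt m .$$

Let $\hat F$ be the empirical distribution function of $\tilde X_{n+1},\dots,\tilde X_{2n}$. These variables are independent, so symmetrization and Doob's inequality give $\mathrm E\sup|\hat F-\mathrm E\hat F|\le4/\sqrt n$. Since $\hat H(t)=\int\hat F(t-x)\,d\psi(x)$, the deviation $\Gamma=\sup|\hat H-H|$ satisfies

$$\mathrm E\Gamma\le C\zeta .$$

The definition of $\hat q_p$ and the continuity of $H$ give $|H(\hat q_p)-p|\le\Gamma$.

Given the pilot blocks, the increments of $S_j(p)$ are independent. They have variances at most $B^2$ and means at most $\Gamma+C\zeta$ in absolute value. Doob's inequality gives $\mathrm E\max_j|S_j(p)|\le Cn\zeta$. Since $B\le n\zeta$, Markov's inequality yields $\Pr(\nu<n)\le C\zeta/\rho$. A reserve bound is therefore reported with probability at most

$$\rho+C\zeta/\rho\le C\sqrt\zeta .$$

Let $q_p$ be the $p$-quantile of $Y$. Because $\mathrm EW=0$,

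$$H(q_p)-p=\mathrm E\{F(q_p+W)-F(q_p)-F'(q_p)W\}.$$

The expression in braces is $o(|W|)$ near zero and is at most $C|W|$ in absolute value everywhere. By dominated convergence, $e_k=\max_p|H(q_p)-p|$ is $o(1/\Omega)$ when $\Omega\to\infty$. It is zero when $\xi=0$.

The density $F'$ is bounded below near $q_p$, and $W\to0$ in probability. Hence, for large $k$ and all $t$,

$$|H(t)-H(q_p)|\ge c\min(|t-q_p|,1).$$

Taking $t=\hat q_p$ gives $\mathrm E\min\{(\hat q_p-q_p)^2,1\}\le C(\zeta+e_k^2)$.

When a candidate is reported, $T(p)-q_p-W=\hat q_p-q_p-D_J$. Combining these bounds and averaging over the design, we obtain

$$\mathrm E\min\{(T(p)-q_p-W)^2,1\}\le C(\sqrt\zeta+e_k^2)+\Pr(\mathcal E^c). \tag{9}$$

*Step 6: Tuning.* For (i), take

$$\Omega=\bigl\{(\log k-\sqrt{\log k})/\bar d\bigr\}^{1/2}-1,\qquad m=\lceil(\log k)^{10}\rceil .$$

Then $\Omega^2\sim(\log k)/d$. By (7),

$$B/\sqrt n\le C(\log k)^7e^{-\sqrt{\log k}/2}.$$

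By Step 3, $\delta=0$ if $R=\infty$, and otherwise $\delta\le k^{-\max(\gamma,\gamma^*)+o(1)}$. Step 2 now gives the calibration claims.

We also have $\zeta=O((\log k)^{-9/2})$, so the right side of (9) is $o(1/\log k)$. The functional $(\mathrm E\min\{(\cdot)^2,1\})^{1/2}$ obeys the triangle inequality, and $\Omega^2\,\mathrm E\min(W^2,1)\to\Lambda(R)$. Hence $(\log k)\,\mathrm{MSE}_k\to d\,\Lambda(R)$.

For (ii), put $c_0=(1-\gamma/\gamma^*)/2>0$, and take

$$\Omega^2=\frac{2\gamma\log k}{s^2},\qquad m=\lceil k^{c_0}\rceil .$$

By (8), $\delta\le k^{-\gamma}$ for large $k$. By (7), $B\le k^{1/2-c_0+o(1)}$. Thus $\zeta\le k^{-c_0/2+o(1)}+k^{-\gamma}$. Since $W=0$ and $e_k=0$, inequality (9) gives polynomial accuracy.

For (iii), take $m=\lceil\sqrt k\rceil$. Then $\delta=0$, $W=0$, $e_k=0$ and $\zeta=k^{-1/4+o(1)}$. Step 2 gives exactness, and (9) gives polynomial accuracy. ∎
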